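# A Short Proof that Annealed Importance Sampling Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed importance sampling weights the end points of annealing runs so that estimates of expectations and normalizing constants converge to the right values. The runs may be started independently or from the states of an ergodic Markov chain. Existing proofs of this full statement combine an identity for a single run with the limit theory of Harris recurrent chains. Here, it is shown that the limit theory can be replaced by one inequality, integrated over one event. The resulting proof takes about a page, treats both kinds of start together, and quotes no law of large numbers, ergodic theorem, or zero-one law. Its ergodicity assumption is the weakest possible. The simplification is in the passage from one run to many: the single-run identity is proved by Jarzynski's induction, which I have not been able to shorten. A telescoping product also gives a short, exact derivation of the method's efficiency under ideal mixing.

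## 1 Introduction

An annealing run moves a point from a simple distribution toward a complex one by way of several intermediate distributions. Its end point does not usually have the distribution wanted. Neal (1998) showed that a product of density ratios, accumulated along the run, corrects for this. His main result is that estimates formed with these weights converge to the correct values, provided only that each transition preserves its own distribution. He proves this for independent runs, and states that it remains true when an ergodic Markov chain supplies the starting points.

A proof has two parts. The first is an identity for the mean of one weighted run. Neal obtains it by comparing the distribution of the whole trajectory with that of a time-reversed trajectory, as does Crooks (1998). The shortest argument I know is that of Jarzynski (1997), who follows the weighted distribution of the current point forward in time. A similar observation underlies the sampler of MacEachern, Clyde, and Liu (1999).

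The second part passes from one run to an average of many, and nearly all the length of a complete proof lies here. For independent runs, one quotes Kolmogorov's strong law. For Markov chain starts, the closest rigorous treatment I know is by Vihola, Helske, and Franks (2020, Lemmas 1 and 24 of the arXiv version). They adjoin the weighted output to the state of the chain, and show that this larger chain inherits irreducibility and Harris recurrence. They then apply the strong law for Harris chains, which is itself derived from Birkhoff's ergodic theorem or from regeneration (Meyn and Tweedie 2009, Chapter 17). Forré (2026) discusses routes to the Markov chain strong law that avoid irreducibility theory.

I give a direct argument in place of these steps. It combines two old ideas. One is the recursion for a running maximum behind Garsia's (1965) proof of the maximal ergodic theorem, which Steele (2015) and Fitzsimmons (2021) use to prove the strong law. The other, found for instance in Meyn and Tweedie's chapter, is that the probability of an event unaffected by the first step is a harmonic function of the starting point. When both are applied to the same event, the intermediate theorems are not needed.

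Section 2 states the result and proves the identity, and Section 3 completes the proof. The remaining sections check that the usual meanings of "ergodic" are covered (Section 4), compute the variance of the weights (Section 5), apply the argument to tempered transitions (Section 6), and discuss what has been gained (Section 7).

## 2 The procedure and the mean of one run

Let $f_0,\ldots,f_n$ be finite, non-negative functions on a measure space, with integrals $0<Z_j<\infty$, and let $p_j$ be the distribution with density $f_j/Z_j$. All functions are taken to be measurable. We assume that $f_{j+1}>0$ wherever $f_j>0$. Put $r_j=f_j/f_{j+1}$, with $r_j=0$ where the denominator vanishes, so that

$$
f_{j+1}\,r_j=f_j \quad\text{everywhere.} \tag{1}
$$

For $1\le j\le n$, let $T_j$ be a Markov transition that preserves $p_j$. Writing $(T_ja)(x)=\int T_j(x,dy)\,a(y)$, this means that

$$
\int f_j\;T_ja=\int f_j\,a \quad\text{for all } a\ge0. \tag{2}
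$$

The transitions need not be reversible or have densities, and $T_1,\ldots,T_{n-1}$ need not mix at all.

A *run* from the starting point $s$ sets $x_{n-1}=s$, and then draws $x_{j-1}$ from $T_j(x_j,\cdot)$ for $j=n-1,\ldots,1$. The weight attached to $x_j$ is

$$
w_j=r_{n-1}(x_{n-1})\cdots r_j(x_j).
$$

The usual output is $x_0$ with weight $w_0$.

The starting points $s_1,s_2,\ldots$ form a Markov chain with transition $T_n$ and initial distribution $\nu$. Given these points, the runs are performed independently, and a superscript $(i)$ marks the run from $s_i$. I call the starting chain *ergodic* if the following holds:

> **(E)** Each bounded function $u$ with $T_nu=u$ equals a single constant, almost everywhere under both $\nu$ and $p_n$.

Independent starts are the case $\nu=T_n(s,\cdot)=p_n$, for which (E) holds because $T_nu$ is always constant.

**Theorem.** *Let $0\le j<n$, and let $a$ be a real function integrable under $p_j$. A run whose starting point is drawn from $p_n$ satisfies*

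$$
E[w_j\,a(x_j)]=\frac1{Z_n}\int f_j\,a. \tag{3}
$$

*If the starting chain is ergodic, then with probability one, as $N\to\infty$,*

$$
\frac1N\sum_{i=1}^N w_j^{(i)}\ \to\ \frac{Z_j}{Z_n},
\qquad
\sum_{i=1}^N w_j^{(i)}a(x_j^{(i)})\ \Big/\ \sum_{i=1}^N w_j^{(i)}\ \to\ E_{p_j}[a]. \tag{4}
$$

The proof of (3) is Jarzynski's argument in discrete time. By taking positive and negative parts, it is enough to treat all $a\ge0$, allowing infinite values. For $j=n-1$, equation (3) follows from (1). If it holds for some $j\ge1$, we average over the next transition, and then use (3), (2), and (1) in turn:

$$
Z_nE[w_{j-1}a(x_{j-1})]
=Z_nE\big[w_j\,T_j(r_{j-1}a)(x_j)\big]
=\int f_j\,T_j(r_{j-1}a)
=\int f_j\,r_{j-1}a
=\int f_{j-1}\,a .
$$

This proves (3) for every $j$.

## 3 Convergence of the estimates

Let $Y_i$ be a fixed real function of the $i$th run, having finite mean $m$ when the run starts from $p_n$. We will show that, with $s_1$ drawn from $\nu$,

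$$
(Y_1+\cdots+Y_N)/N\ \to\ m \quad\text{with probability one.} \tag{5}
$$

By (3), the choices $Y=w_j$ and $Y=w_ja(x_j)$ then give (4).

Fix $\epsilon>0$ and put $D_i=Y_i-m-\epsilon$. Let $B$ be the event that the sums $D_1+\cdots+D_k$ are unbounded above, and let $u(s)$ be its probability when $s_1=s$. Discarding the first run does not affect whether $B$ occurs, so the Markov property gives

$$
P(B\mid \text{first run},\,s_2)=u(s_2). \tag{6}
$$

Averaging (6) with $s_1=s$ fixed shows that $u=T_nu$. By (E), $u$ equals a constant $c$ almost everywhere under $\nu$ and $p_n$. Hence $B$ has probability $c$ under either initial distribution, and to find $c$ we may draw $s_1$ from $p_n$. The sequence of runs is then stationary, $u(s_2)=c$ almost surely, and (6) gives $E[D_11_B]=cE[D_1]=-\epsilon c$.

Now compare the largest partial sums with and without the first run, counting an empty sum as zero:

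$$
M_N=\max_{0\le k\le N}(D_1+\cdots+D_k),
\qquad
M_N'=\max_{0\le k\le N}(D_2+\cdots+D_{k+1}).
$$

Both are integrable, and $M_N\le\max(0,\,D_1+M_N')$. Discarding the first run turns $M_N1_B$ into $M_N'1_B$, so by stationarity these have the same mean. Therefore

$$
0=E\big[(M_N-M_N')1_B\big]
\ \le\ E\big[\max(-M_N',\,D_1)\,1_B\big]
\ \longrightarrow\ E[D_11_B]=-\epsilon c. \tag{7}
$$

The limit follows by dominated convergence, since $M_N'\to\infty$ on $B$, and $M_N'\ge0$ makes the integrand at most $|D_1|$ in absolute value.

So $c=0$. The partial sums of the $D_i$ are thus almost surely bounded above, which gives $\limsup\,(Y_1+\cdots+Y_N)/N\le m+\epsilon$. Letting $\epsilon$ run through $1,1/2,1/3,\ldots$, and doing the same for $-Y$, we obtain (5). This completes the proof of the theorem. ∎

Neal also allows each run to be continued for a fixed number of steps with a transition $T_0$ that preserves $p_0$. If $y_t$ is the state after $t$ such steps, then (3) gives

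$$
E[w_0\,a(y_t)]=E[w_0\,(T_0^ta)(x_0)]=(Z_0/Z_n)\,E_{p_0}[a].
$$

Counting these steps as part of the run, we can apply (5) with $Y$ equal to $w_0$ times the average of the $a(y_t)$. This estimate therefore converges as well.

## 4 Relationship to other definitions of ergodicity

Neal does not say which definition of ergodicity he intends. Each of the usual ones gives (E) directly, so no difficulty has been moved into this assumption. In what follows, $u$ is bounded, $T_nu=u$, and $c=E_{p_n}[u]$.

*Convergence to equilibrium.* Suppose $T_n^k(s,A)\to p_n(A)$ for every $s$ and $A$. Then $u(s)=(T_n^ku)(s)\to c$, so (E) holds for every $\nu$.

*Harris recurrence.* Suppose every set of positive $p_n$ probability is reached with probability one from every point. The chain may be periodic. One such set is $\{u\ge c\}$, and stopping the bounded martingale $u(s_i)$ on reaching it shows that $u\ge c$ everywhere. The same applies to $-u$, so (E) again holds for every $\nu$.

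*Ergodicity of the stationary process.* When $s_1$ is drawn from $p_n$, expanding the square gives $E[(u(s_2)-u(s_1))^2]=0$. Thus $u(s_1)$ is an invariant random variable, and is almost surely constant if the process is ergodic. This gives (E) for every $\nu$ that has a density with respect to $p_n$.

Finally, no weaker condition on the starting chain would serve for all annealing sequences. Taking $f_{n-1}=f_n$ and $j=n-1$ in (4), we see that the averages of $h(s_i)$ must converge almost surely to $E_{p_n}[h]$ for every bounded $h$. For each $i$, it follows that

$$
u(s_i)=E\Big[\frac1N\sum_{k=1}^N u(s_{i+k})\ \Big|\ s_i\Big]\ \to\ c,
$$

so $u(s_i)=c$ almost surely. The case $i=1$ shows that $u=c$ almost everywhere under $\nu$. Averaging $h=|u-c|$ along the chain shows the same under $p_n$. Hence (E) is necessary.

## 5 Efficiency with ideal transitions

Neal also studies the variance of the weights in an idealized setting, using a Gaussian approximation for their logarithms. His basic case can be computed exactly.

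Suppose $f_0$ and $f_n$ are positive on the same set, and restrict attention to that set. Put $\ell=\log(f_0/f_n)$, and use the equally spaced sequence $f_j=f_n\,e^{(1-j/n)\ell}$, keeping the two end functions fixed as $n$ varies. Suppose also that each $x_{j-1}$ is an independent draw from $p_j$. Then

$$
1+\operatorname{Var}\!\left[\frac{w_0}{E[w_0]}\right]
=\frac{E_{p_0}[e^{\ell/n}]}{E_{p_n}[e^{\ell/n}]}. \tag{8}
$$

To see this, let $Z(\beta)=\int f_n e^{\beta\ell}$, which is finite for $0\le\beta\le1$ because the integrand is at most $f_n+f_0$. The weight is a product of the independent factors $e^{\ell(x_{j-1})/n}$, so

$$
E[w_0^2]=\prod_{k=0}^{n-1}\frac{Z((k+2)/n)}{Z(k/n)}
=\frac{Z(1)\,Z(1+1/n)}{Z(0)\,Z(1/n)}.
$$

Dividing by $E[w_0]^2=Z(1)^2/Z(0)^2$ gives (8), where both sides may be infinite.

Now assume that $E_{p_n}[\ell^2]<\infty$, and that $Z(1+\delta)<\infty$ for some $\delta>0$. For $0\le t\le\delta/2$, Taylor's theorem gives

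$$
|e^{t\ell}-1-t\ell|\ \le\ t^2\,\ell^2\,(1+e^{\delta\ell/2}).
$$

The right side is integrable under both $p_n$ and $p_0$, by the first assumption where $\ell\le0$ and by the second where $\ell>0$. Taking $t=1/n$, we find that (8) equals

$$
\exp\big(\sigma_0^2/n+O(n^{-2})\big),
\qquad \sigma_0^2=E_{p_0}[\ell]-E_{p_n}[\ell].
$$

This is the form Neal found. For $K$ independent, identically distributed components, (8) is raised to the power $K$, so taking $n$ proportional to $K$ keeps the variance bounded as $K$ grows.

The condition on $Z(1+\delta)$ cannot be dropped. On $x\ge1$, take $f_0(x)=x^{-4}$ and $f_n(x)=x^{-4}e^{-x}$. Then $\ell(x)=x$ has bounded variance along the whole sequence, so $\operatorname{Var}(\log w_0)=O(1/n)$. Yet (8) is infinite for every $n$.

The constant $\sigma_0^2$ is the symmetrized Kullback–Leibler divergence, which appears in the analysis of the log weights by Grosse, Maddison, and Salakhutdinov (2013). The product of second moments, and its asymptotics for general schedules, are treated by Syed, Bouchard-Côté, Chern, and Doucet (2024). My only point here is that equal spacing makes this product telescope. For imperfect transitions, see Patel, Campbell, and Bouchard-Côté (2026).

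## 6 Relationship to tempered transitions

Section 3 did not use the independence of a run and the next starting point, given the current one. Equation (6) and stationarity hold whenever the pair consisting of run $i$ and $s_{i+1}$ is drawn by a fixed rule that depends on the past only through $s_i$.

This covers Neal's estimate from the upward halves of tempered transitions. Each upward half is an annealing run from $p_0$ toward $p_n$, and it helps to determine the next state of the chain. Suppose that the $f_j$ are all positive on the same set, and that the chain of tempered transitions satisfies (E) with $p_0$ in place of $p_n$. Equation (3), with the indexes reversed, shows that the upward weight has mean $Z_n/Z_0$ in equilibrium. By (5), its average over all transitions, accepted or rejected, converges to this ratio.

## 7 Discussion

The proof in Sections 2 and 3 uses only the Markov property and basic facts about integration. It applies to any state space, allows the densities to vanish, and requires no moment beyond the first.

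The saving comes from using equation (6) twice. It shows that the initial distribution does not matter, and it shows that $B$ is independent of the first run, which evaluates the limit in (7). The established proofs separately show that a limit exists, that it is constant, and that it is the same from every start. Here there is only one number, $c$, to be shown to be zero, and no recurrence property of an enlarged chain has to be checked.

The gain is confined to this part of the theorem. A reader who wants only the identity (3), or who has independent runs and is content to quote Kolmogorov's law, will find nothing here shorter than Jarzynski's argument. What is simplified is the complete proof of convergence, in the generality that Neal stated.
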